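# Parametric Interventions and a Single Independence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberhardt and Scheines showed that finding the causal graph on N ≥ 2 variables by parametric interventions takes N − 1 experiments in the worst case if each has one target, and one experiment if targets can be manipulated simultaneously and independently. I give a short, self-contained proof under the same assumptions: acyclicity, causal sufficiency, exact independence information, and the Markov and faithfulness conditions for the graph that includes the intervention variables. One test, justified directly from the factorization, identifies the parents of every variable. It is used at most once per ordered pair, with no separate stages for finding and orienting adjacencies. The lower bound covers adaptive strategies.

**1. Introduction.** A parametric intervention alters the way a variable responds to its causes without detaching it from them. Eberhardt and Scheines (2007) determined how many experiments of this kind are needed to learn a causal graph. Their proof sketch combines two criteria: adjacent variables are dependent under every conditioning set, and unshielded colliders leave a recognizable pattern of independences.

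Later routes to the result also have two parts. One can start from the observational equivalence class and orient the edges at each target (He and Geng 2008; Ghassami, Salehkaleybar, and Kiyavash 2019). One can learn a causal order from the interventions and then test for edges (Tian and Pearl 2001; with latent variables and selection, Hou, Park, and Li 2026). The result also follows from characterizations of interventional equivalence (Tian and Pearl 2001; Yang, Katcoff, and Uhler 2018), which rest on Verma and Pearl's (1990) theorem about adjacencies and colliders.

The proof below needs only one criterion, which detects whether two variables occur in a common factor. Applied to an intervention variable, it returns the parents of the target. Applied to the one variable that is never a target, after its descendants have been dropped, it returns that variable's parents too. Those descendants are already known from the first step.

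The ingredients are not new. The criterion is the familiar description of the moral graph (Pearl 1988; Lauritzen et al. 1990), used for structure learning by Pellet and Elisseeff (2008). Finding a variable's parents among its nondescendants is also classical (Pearl 1988). The closest work is that of Amin and Wilson (2024), who read the parents of intervened variables off the moral graph as one step in a larger adjacency search. Varıcı et al. (2023) prove an analogue for gradients of log densities. The use of complete graphs as the worst case goes back to Eberhardt, Glymour, and Scheines (2005, 2006). My contribution is to reduce the whole result to this one criterion and the chain rule. The proof relies on no outside theorem about causal graphs.

**2. Causal Discovery with Parametric Interventions.** Let G be an unknown directed acyclic graph on a set **V** of N ≥ 2 variables, each with at least two possible values. The set is causally sufficient, meaning that its members have no unmeasured common causes. An *experiment* selects a set of targets in **V** and extends G as follows:

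- Each target X receives an intervention variable I_X, with states *off* and *on*.
- I_X has no parents, and X is its only child.
- The intervention variables are set independently of one another.
- Every arrow of G is retained. X has its original conditional distribution when I_X is *off* and a different one when I_X is *on*. The conditional distributions of nontargets are unchanged.

The *Markov condition* says that the distribution in the experiment has the form

$$\mathrm{P}=\prod_{B}\mathrm{P}(B\mid \mathrm{parents}(B)), \tag{1}$$

where B ranges over all variables of the extended graph.¹ A variable together with its parents is its *family*. Thus the factor for B is a function of the family of B.

A conditional independence is *entailed* by the extended graph if it holds in every distribution of the form (1). *Faithfulness* says that the actual distribution has only the entailed independences. This applies to the intervention variables as well, as it does in Eberhardt and Scheines's collider test.

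As in their paper, sampling error is ignored. The *outcome* of an experiment is the list of conditional independences that hold in it.

> ¹ Distributions may be discrete or have densities with respect to a product measure. For densities, read sums as integrals. Strict positivity is not assumed.

**3. Results.** Under the assumptions of Section 2, the two theorems of Eberhardt and Scheines are as follows.

> **Theorem 1.** With at most one parametric intervention per experiment, G can always be identified in N − 1 experiments. No strategy guarantees this with fewer, even if it chooses each target in light of earlier outcomes. (Proof in Appendix.)

> **Theorem 2.** With simultaneous independent parametric interventions, G can always be identified in one experiment, whose targets may be any N − 1 of the variables. Passive observation does not always suffice. (Proof in Appendix.)

Call a set of variables *ancestral* if it contains the parents of each of its members. Both upper bounds come from the following test.

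> **Lemma.** Let **A** be an ancestral set in the extended graph of an experiment. Two distinct members of **A** are dependent given the rest of **A** if and only if some member of **A** has both of them in its family. (Proof in Appendix.)

For an illustration, let the true graph be

$$X_1\longrightarrow Z\longrightarrow X_3\longleftarrow X_2,$$

and intervene on every variable but Z. Test each intervention variable against each member of **V** other than its target, conditioning on everything else. The only dependences found are those of the intervention variable for X₃ with Z and with X₂. This gives the two arrows into X₃ and shows that X₁ and X₂ have no parents in G.

It follows that X₃ is the only descendant of Z. Drop it, and apply the same test to Z among the variables that remain. Z is dependent on X₁ and independent of X₂, which completes the graph.

**4. Discussion.** Table 1 lists what each route to the upper bounds has to justify.

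TABLE 1. Routes to the Upper Bounds

| Route | Facts required |
|---|---|
| Original sketch | An adjacency criterion and a collider criterion |
| Orientation at each target | An adjacency criterion and an invariance criterion |
| Causal order first | An ancestry criterion and a parent criterion |
| Interventional equivalence | The Verma–Pearl theorem and its extension to interventions |
| This paper | The common-factor lemma |

The saving arises because a factor shared by I_X and another variable Y in **V** can only be the factor for X. One dependence therefore gives both the presence of the arrow Y → X and its direction. The argument needs no d-separation and no quantification over conditioning sets, and it uses at most N(N − 1) tests. The conditioning sets are large, however, so I claim no advantage for finite samples.

The word "independent" in Theorem 2 matters. The appendix of the original paper also considers switching all interventions on or off together. For N ≥ 3, one such experiment cannot guarantee identification. If it leaves two variables untouched, the lower-bound argument below applies. Otherwise it has two targets X and Y governed by a common switch I. When these come first in a complete graph, their factors multiply to an arbitrary P(X, Y | I) in either order, so the outcome does not reveal the direction of the arrow between them.

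## Appendix: Intervention Variables and Proofs

An intervention variable records a decision by the experimenter. It is treated as a random variable by assigning its states at random, each with positive probability. The sufficiency proof never uses the fact that one state is *off*, so it also covers comparisons between two *on* states.

**Lemma (proof).** Sum the variables outside **A** out of (1), taking children before parents. Since **A** is ancestral, none of them has a child in **A**. So when its turn comes, each occurs only in its own factor, which sums to 1. Hence

$$\mathrm{P}(\mathbf A)=\prod_{B\in\mathbf A}\mathrm{P}(B\mid\mathrm{parents}(B)).$$

Let U and W be the two variables, and let **S** be the rest of **A**. If no factor involves both, this product has the form f(U, **S**) g(W, **S**), so U and W are independent given **S**.

Suppose instead that both lie in the family of some B in **A**. Label two values of every variable 0 and 1. Consider the distribution in which B is the sum of its parents modulo 2 and all other variables are independent fair coins. It has the form (1). The family of B lies within **A**, so given **S**, the variables U and W are fair coins with a known sum modulo 2, and are therefore dependent. Their independence given **S** is thus not entailed. By faithfulness, it fails in the actual distribution. ∎

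**Theorems 1 and 2 (proof of sufficiency).** Choose any Z in **V**. Intervene on the other N − 1 variables, one at a time for Theorem 1 or in a single experiment for Theorem 2.

For a target X, let **A** consist of all variables of its experiment. The only families containing I_X are {I_X} and the family of X. By the lemma, for every other Y in **V**,

$$Y\to X\quad\Longleftrightarrow\quad Y\text{ and }I_X\text{ are dependent given the rest of }\mathbf A.$$

This determines every arrow except those into Z. It therefore determines the set **D** of proper descendants of Z, since a directed path from Z never uses an arrow into Z.

Now take any one of the experiments, and let **A** consist of its variables outside **D**. This set is ancestral, because every child of a member of **D** is in **D**. It contains Z and its parents, by acyclicity, and it contains no child of Z. So Z is the only member of **A** whose family contains Z. By the lemma, for every other Y in **A** ∩ **V**,

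$$Y\to Z\quad\Longleftrightarrow\quad Y\text{ and }Z\text{ are dependent given the rest of }\mathbf A.$$

This determines the remaining arrows. ∎

**Theorems 1 and 2 (proof of necessity).** Each ordering of **V** defines a complete graph, with an arrow from every variable to every later one. Suppose an ordering begins with a list **L** containing all targets of an experiment, and let **R** be the remaining variables. The factors for **R** in (1) multiply to P(**R** | **L**). By the chain rule, every such conditional distribution can arise, however **R** is ordered. The order of **R** therefore does not affect which distributions have the form (1). So it does not affect the entailed independences, which are the outcome of the experiment.

Given any strategy, start with **L** empty. Whenever an experiment is requested, append its targets that are not yet listed, and return the outcome common to all orderings that begin with **L**. Since **L** grows only at its end, all earlier outcomes remain correct for these orderings. Passive observation is the case of no targets and may be allowed free of charge.

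As long as at most N − 2 variables have been targeted, **L** has at least two completions. These are different graphs that produce the same outcomes, so the strategy cannot identify both. Some N − 1 variables must therefore be targeted in the worst case. This takes N − 1 experiments in Theorem 1 and at least one in Theorem 2.² ∎

> ² Each of these graphs has a model that is faithful in all experiments, by the following standard argument (Meek 1995). Take binary variables. For every X, draw P(I_X = *on*) and each probability of X = 1 given I_X and its parents in G, independently and uniformly from (0, 1). Nontargets use their *off* probabilities. In any experiment, a conditional independence is a finite system of polynomial equations in the parameters of (1). If it is not entailed, one of the polynomials is nonzero, so it holds with probability zero. There are finitely many target sets and independence statements, so almost every draw is faithful in all experiments at once.
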